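# OT-BIRL: Bayesian Inverse Reinforcement Learning from Unlabelled Soft-Optimal Experts and a Known Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) needs a model of how rewards produce behavior. When the dynamics and the demonstrators' habits are unknown, that model can be learned from training tasks labelled with their rewards. We show that the labels are unnecessary if the population distribution of rewards is known. We assume bounded linear rewards and soft-optimal experts who share an unknown environment, reference policy, temperature and discount. The temperature and effective horizon obey known bounds, and our constants depend on those bounds. They do not depend on the state space, action space, reward dimension or prior.

From $T$ unlabelled tasks with $n$ demonstrations each, we infer the reward of a new task drawn from the prior. The expected Kullback–Leibler error in behavior is $O(T^{-1/q}+n^{-1/2})$ for every $q>2$, and the second term is optimal even in a known environment. We also construct a contracting, approximately calibrated posterior. Finally, polynomially many unlabelled tasks suffice to simulate, in total variation, a labelled dataset with rewards drawn from the prior. The results are information-theoretic: we do not give an efficient implementation.

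## 1 Introduction

Behavior alone does not determine a reward. A clinician may choose a treatment because of a goal, a habit, or an effect of the treatment that the observer does not know. Classical IRL removes this ambiguity by assuming models of the environment and the demonstrator.

Mandyam et al. (2024) replace those models with data. Their method, KD-BIRL, estimates the likelihood from training tasks whose rewards are known, and they study posterior consistency as the sample sizes grow. Three obstacles remain. There is no contraction rate. Kernel density estimation deteriorates with dimension. Most importantly, someone must supply the true reward of every training task, which is the quantity IRL is meant to infer.

We address all three for soft-optimal experts. Suppose we know how rewards are distributed in the population, but not which expert holds which reward. The true pairing of rewards with behaviors maximizes total reward among all pairings, so it solves an optimal transport problem. Generic transport problems need exponentially many samples in high dimension. Here the transport potential is a soft value function. We prove that the class of all such functions, over all environments, has small statistical complexity.

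Under the boundedness assumptions of Section 3.2, our contributions are as follows.

1. **Optimal inference without labels.** For any fixed $\delta>0$, $n^{1+\delta}$ unlabelled tasks attain the dimension-free minimax rate of a learner who knows the model (Theorems 5.2 and 5.5).
2. **Uncertainty quantification.** A Gaussian-kernel posterior contracts at a dimension-free polynomial rate. Its credible sets have nearly nominal coverage on average over the prior (Theorem 5.3).
3. **Simulation of labels.** Unlabelled tasks can simulate a labelled dataset drawn from the prior, with polynomial overhead of fixed degree (Theorem 5.4). Any method that uses such a dataset can therefore be run without labels.
4. **Limits.** The constants must grow exponentially with the inverse temperature, so the restriction to soft-optimal experts cannot simply be dropped (Theorem 5.5).

Sections 2 and 3 give related work and the model. Section 4 describes the method, Section 5 states the guarantees, and Section 6 discusses them. Appendix A contains the proofs, and Appendix B states the results they quote.

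## 2 Related Work

**IRL with known training rewards.** Besides KD-BIRL, Reddy et al. (2018) and Shah et al. (2019) use labelled tasks to learn a demonstrator model. Schwarzer et al. (2025) regress rewards directly on behavior and prove asymptotic Bayes optimality. Labels are one way around the impossibility result of Armstrong and Mindermann (2018). We show that a known prior is another, within our model.

**IRL without labels.** Multi-task and meta-IRL share structure across unlabelled tasks (Dimitrakakis and Rothkopf, 2012; Yu et al., 2019; Tran et al., 2026). For a single soft-optimal expert, Schlaginhaufen and Kamgarpour (2026) study fast rates, and van der Laan et al. (2025) reduce IRL to classification and regression. In our setting no transitions are observed, the reference policy is unknown, and no function class on states is assumed.

**Identification by optimal transport.** Recovering latent preferences from their distribution through Brenier's (1991) theorem is an idea from econometrics. Chernozhukov et al. (2021) is the closest identification result; see also Chiong et al. (2016) and, for unlinked regression, Slawski and Sen (2024). We do not claim this principle as new.

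**Estimating transport maps.** Under finite smoothness, minimax rates deteriorate with dimension (Hütter and Rigollet, 2021). Divol et al. (2025) obtain rates from covering numbers under regularity assumptions on the potential, including for shallow networks. Rigollet and Stromme (2025) obtain dimension-free rates for entropic transport at fixed regularization. Our transport problem is unregularized, our potentials have infinite depth, and our main bounds need neither strong convexity nor a regular prior.

**Tools.** We use the sequential complexities of Rakhlin et al. (2015). Stochastic optimization of the transport dual appears in Genevay et al. (2016), and fitting against a family of tests in Dwork et al. (2021). Lemma A.1 adapts the expert construction of Ben-David et al. (2009); Block et al. (2021) give related bounds without logarithmic losses. We also use the Gaussian mixture argument of Kakade and Ng (2004) and the noisy summaries of Fearnhead and Prangle (2012). Grill et al. (2019) exploit smoothness of soft Bellman updates for planning with a simulator.

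## 3 Preliminaries

### 3.1 Soft-optimal experts

The state and action spaces are standard Borel. The environment has transition kernel $P$, initial law $\nu$ and discount $\gamma$. Rewards are $R_w(s,a)=\langle w,\phi(s,a)\rangle$ with $w\in\mathbb R^d$. Given a reference policy $\pi_0$ and a temperature $\tau>0$, the soft-optimal expert (Ziebart et al., 2010) is defined by

$$
Q_w=R_w+\gamma Pv_w,\qquad v_w(s)=\tau\log\int e^{Q_w(s,a)/\tau}\pi_0(da|s),\qquad \frac{d\pi_w}{d\pi_0}=e^{(Q_w-v_w)/\tau}. \tag{1}
$$

The likelihood $p_w=p(\cdot\,|\,w)$ is the normalized discounted state-action occupancy of $\pi_w$. Define

$$
\mu(w)=\mathbb E_{p_w}\phi,\qquad V(w)=(1-\gamma)\int v_w\,d\nu,\qquad D(u,w)=V(u)-V(w)-\langle u-w,\mu(w)\rangle .
$$

As in KD-BIRL, two rewards are equivalent when they have the same likelihood. We therefore measure error between likelihoods.

The reference policy represents habits. It also absorbs any bounded reward term shared by all experts: subtracting the Bellman equations shows that one may replace $\pi_0$ by the soft-optimal policy for that term. In particular, a common shift of all rewards cannot be detected from behavior. Some information about the population of rewards is therefore necessary.

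### 3.2 Problem Setting

Fix $B\ge2$. A model is *admissible* if

$$
\|\phi\|\le1,\qquad 1/B\le\tau\le B,\qquad 0\le\gamma\le1-1/B .
$$

Vector norms are Euclidean. The prior $\Pi$ is any distribution on the unit ball. The learner knows $\phi$, $\Pi$ and $B$, but not $P,\nu,\pi_0,\tau$ or $\gamma$.

There are $T$ training tasks and one test task, with independent hidden rewards $w_1,\dots,w_T,w^\star\sim\Pi$. Each task supplies $n$ independent state-action pairs from its likelihood. Let $y_1,\dots,y_T,y^\star$ be the average features of these samples. Then

$$
\mathbb E[y_t\mid w_t]=\mu(w_t),\qquad \mathbb E\|y_t-\mu(w_t)\|^2\le 1/n, \tag{2}
$$

and likewise for the test task. Inference uses only these averages, so states may contain information that is never recorded.

Let $\mathcal V$ be the convex hull of the functions $V$ of all admissible models with $d$ features, over all spaces and feature maps. Throughout, $g$ is an independent standard Gaussian vector and $L=B^3$.

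**Lemma 3.1.** *Every $f\in\mathcal V$ is convex and $1$-Lipschitz, vanishes at $0$, and has an $L$-Lipschitz gradient. It satisfies $\mathbb Ef(w+sg)\le f(w)+Ls^2/2$ for all $w$ and $s$. In an admissible model, $\nabla V=\mu$ and*

$$
\mathrm{KL}(p_w\|p_u)\le B^2D(u,w). \tag{3}
$$

### 3.3 Sequential Rademacher complexity

Let $\mathbb B$ be the centered ball of radius $2$. For a class $F$ of functions on $\mathbb B$, define

$$
\mathfrak R_T(F)=\sup_{x}\ \mathbb E\sup_{f\in F}\Big|\sum_{t=1}^T\epsilon_tf(x_t)\Big|.
$$

The $\epsilon_t$ are independent uniform signs. The outer supremum is over *trees*, in which $x_t\in\mathbb B$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$.

## 4 Methods

### 4.1 Optimal transport Bayesian IRL

If an estimate $\hat w$ has law $\Pi$, the two value terms in $D$ cancel in expectation:

$$
0\le \mathbb ED(\hat w,w^\star)=\mathbb E\langle w^\star,\mu(w^\star)\rangle-\mathbb E\langle \hat w,\mu(w^\star)\rangle .
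$$

Thus the true pairing maximizes expected reward, and by (3) every maximizer recovers the equivalence class. The cancellation only requires $\mathbb EV(\hat w)=\mathbb EV(w^\star)$. It is therefore enough to compare the estimates with the prior through the functions in $\mathcal V$.

We make this comparison with an online forecaster. In round $t$ it chooses $V_t\in\mathcal V$ and then observes a pair $(\hat w_t,u_t)\in\mathbb B^2$. Its regret is

$$
\mathrm{Reg}_T=\sup_{f\in\mathcal V}\sum_{t=1}^T\big[(f-V_t)(\hat w_t)-(f-V_t)(u_t)\big]. \tag{4}
$$

Appendix A.4 gives a forecaster with $\mathrm{Reg}_T\le4\mathfrak R_T(\mathcal V)+1$ on every sequence.

**Algorithm 1 (OT-BIRL).** For $t=1,\dots,T$:

1. Obtain $V_t$ from the forecaster.
2. Let $\hat w_t$ be the least-norm minimizer of $V_t(u)-\langle u,y_t\rangle$ over $u\in\mathbb B$.
3. Draw an independent $u_t\sim\Pi$ and give $(\hat w_t,u_t)$ to the forecaster.

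For the test task, draw $I$ uniformly from $\{1,\dots,T\}$. Obtain $\hat w$ by applying step 2 to $V_I$ and $y^\star$.

### 4.2 Posterior and synthetic labels

The learned map from rewards to expected features is $\hat\mu=T^{-1}\sum_t\nabla V_t$. For a bandwidth $\sigma$, form the noisy summary $z=y^\star+\sigma g$ and the posterior

$$
\widehat{\mathcal P}(dw\mid z)\ \propto\ \exp\Big(-\frac{\|z-\hat\mu(w)\|^2}{2\sigma^2}\Big)\,\Pi(dw). \tag{5}
$$

To synthesize a labelled task with $k$ samples, take a fresh unlabelled task with $n+k$ samples. Compute (5) from the first $n$, draw one reward from it, and attach that reward to the remaining $k$.

## 5 Theoretical Guarantees

Fix $q>2$ and write

$$
r=T^{-1/q}+n^{-1/2}.
$$

The letter $C$ denotes constants that depend only on $q$ and $B$. Theorems 5.2–5.4 hold for every admissible model, every $d$ and every prior on the unit ball. Expectations cover the rewards, demonstrations and internal randomness.

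The main technical step controls all soft value functions at once.

**Lemma 5.1.** *For every $d$ and $T$, $\ \mathfrak R_T(\mathcal V)\le CT^{1-1/q}$.*

Bounding one Bellman update at a time loses a constant factor per update, which would make the exponent depend on $\gamma$ and $\tau$. We show that the change caused by the $h$-th update has complexity only $\gamma^he^{O(\sqrt h)}$, relative to the preceding iterates. This is summable for every $\gamma<1$.

**Theorem 5.2 (reward inference).** *Algorithm 1 satisfies*

$$
\mathbb E\,\mathrm{KL}(p_{w^\star}\|p_{\hat w})\le Cr,\qquad \mathbb E\|\hat\mu(w^\star)-y^\star\|^2\le Cr. \tag{6}
$$

*If $V$ is also $\alpha$-strongly convex on $\mathbb B$, then*

$$
\mathbb E\|\hat w-w^\star\|^2\le \frac{C}{\alpha T^{1/q}}+\frac{4}{\alpha^2n}.
$$

*If the $u_t$ are instead drawn from another law $\Pi'$ on the unit ball, then (6) holds with $r+W_1(\Pi,\Pi')$ in place of $r$, where $W_1$ is the Wasserstein distance.*

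This theorem uses the prior only through $T$ independent draws. A list of rewards from a separate cohort of the same population is enough.

**Theorem 5.3 (posterior).** *Take $\sigma=r^{2/5}$. Let $\mathcal P(\cdot|z)$ be the exact conditional law of $w^\star$ given $z$ in the true model. Then*

$$
\mathbb E\,\mathrm{KL}\big(\mathcal P(\cdot|z)\,\big\|\,\widehat{\mathcal P}(\cdot|z)\big)\le Cr^{1/5},\qquad
\mathbb E\int\|p_w-p_{w^\star}\|_{L_1}\,\widehat{\mathcal P}(dw|z)\le Cr^{1/10}.
$$

By Pinsker's inequality, a set chosen from $z$ and the training output with $\widehat{\mathcal P}$-mass $1-\beta$ contains $w^\star$ with probability at least $1-\beta-Cr^{1/10}$.

We now turn to the reduction. Fix positive integers $k_1,\dots,k_J$ with sum $m$. A *labelled dataset* consists of independent rewards $w_1,\dots,w_J\sim\Pi$, all revealed, together with $k_j$ independent samples from each $p_{w_j}$.

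**Theorem 5.4 (simulation of labels).** *For every $\varepsilon\in(0,1)$ there is an integer*

$$
N\le C_B\,(m/\varepsilon^2)^{11},
$$

*with $C_B$ depending only on $B$, for which the following holds. From $N$ unlabelled tasks with $N$ samples each, the procedure of Section 4.2 produces a dataset whose law is within total variation $\varepsilon$ of that of a labelled dataset.*

The guarantee covers the rewards and the complete state-action samples jointly. Suppose a method succeeds with probability $1-\beta$ given a labelled dataset and an independent test task. It then succeeds with probability at least $1-\beta-\varepsilon$ given the synthetic dataset. This applies to KD-BIRL with any kernel, metric or sampler.

**Theorem 5.5 (limits).** *There is a universal $c>0$ such that the following hold.*

*(a) For every $n$, there are a model with $\tau=1$ and a prior for which every estimator has $\mathbb E\|p_{\hat w}-p_{w^\star}\|_{L_1}\ge cn^{-1/4}$, even if it knows the model.*

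*(b) For every $T$, there are a model with $\tau=1$ and a prior for which every estimator that returns one of $T$ independent prior draws has expected $L_1$ error at least $c/\sqrt{\log(2T)}$.*

*(c) Let $1\le N\le e^{1/(24\tau)}/35$. There is a family of single-state models with temperature $\tau$, sharing a feature map and a prior, with the following property. Given $N$ unlabelled samples in total, including those of the test task, every estimator has worst-case expected $L_1$ error at least $1/4$. Every procedure that simulates one labelled sample from them has worst-case total variation error at least $1/8$.*

By Pinsker's inequality, (6) matches (a) once $T\ge n^{q/2}$. Part (b) shows that matching tasks to sampled rewards, the direct use of optimal transport, needs exponentially many draws. Part (c) shows that our constants must be at least exponential in $B$.

## 6 Discussion

For soft-optimal experts in a shared admissible model, a known prior can replace individual reward labels at polynomial statistical cost. For dimension-free reward inference, slightly more than $n$ unlabelled tasks already give the rate available with a known model.

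**Limitations** The forecaster is defined through a finite game, and we do not claim that it or sampling from (5) is efficient. The constants are large. Guarantees average over $w^\star\sim\Pi$, whereas the consistency statement for KD-BIRL concerns a fixed reward. Calibration in Theorem 5.3 is relative to the summary $z$. All experts must share the environment, reference policy, temperature and discount.

**Future Work** We have not shown that the exponent of $T$ in Theorem 5.2 is optimal, and we have not optimized the exponents in Theorems 5.3 and 5.4. The main remaining question is whether labels can also be removed at polynomial computational cost.

## References

- S. Armstrong and S. Mindermann. Occam's razor is insufficient to infer the preferences of irrational agents. *NeurIPS*, 2018.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- A. Block, Y. Dagan and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. *COLT*, 2021.
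- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- V. Chernozhukov, A. Galichon, M. Henry and B. Pass. Identification of hedonic equilibrium and nonseparable simultaneous equations. *J. Political Economy*, 2021.
- K. Chiong, A. Galichon and M. Shum. Duality in dynamic discrete-choice models. *Quantitative Economics*, 2016.
- C. Dimitrakakis and C. Rothkopf. Bayesian multitask inverse reinforcement learning. *Recent Advances in Reinforcement Learning*, 2012.
- V. Divol, J. Niles-Weed and A.-A. Pooladian. Optimal transport map estimation in general function spaces. *Ann. Statist.*, 2025.
- C. Dwork, M. Kim, O. Reingold, G. Rothblum and G. Yona. Outcome indistinguishability. *STOC*, 2021.
- P. Fearnhead and D. Prangle. Constructing summary statistics for approximate Bayesian computation. *JRSS B*, 2012.
- A. Genevay, M. Cuturi, G. Peyré and F. Bach. Stochastic optimization for large-scale optimal transport. *NeurIPS*, 2016.
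- J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.*, 2021.
- S. Kakade and A. Ng. Online bounds for Bayesian algorithms. *NeurIPS*, 2004.
- A. Mandyam, D. Li, J. Yao, A. Jones, D. Cai and B. Engelhardt. KD-BIRL: Kernel density Bayesian inverse reinforcement learning. *TMLR*, 2024. arXiv:2303.06827.
- A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.
- S. Reddy, A. Dragan and S. Levine. Where do you think you're going? Inferring beliefs about dynamics from behavior. *NeurIPS*, 2018.
- P. Rigollet and A. Stromme. On the sample complexity of entropic optimal transport. *Ann. Statist.*, 2025.
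- A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
- W. Schwarzer, J. Schneider, P. Thomas and S. Niekum. Supervised reward inference. arXiv:2502.18447, 2025.
- R. Shah, N. Gundotra, P. Abbeel and A. Dragan. On the feasibility of learning, rather than assuming, human biases for reward inference. *ICML*, 2019.
- M. Slawski and B. Sen. Permuted and unlinked monotone regression in $\mathbb R^d$. *JMLR*, 2024.
- A. Tran, J. Wan, N. Kallus and A. Bibaut. Scalable multi-task inverse reinforcement learning. arXiv:2610.00758, 2026.
- L. van der Laan, N. Kallus and A. Bibaut. Inverse reinforcement learning with just classification and a few regressions. arXiv:2509.21172, 2025.
- L. Yu, T. Yu, C. Finn and S. Ermon. Meta-inverse reinforcement learning with probabilistic context variables. *NeurIPS*, 2019.
- B. Ziebart, J. A. Bagnell and A. Dey. Modeling interaction via the principle of maximum causal entropy. *ICML*, 2010.

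## A Proofs

### A.1 Proof of Lemma 3.1

Let $Q^h,v^h$ be the iterates of (1) started from $v^0=0$. The update is a $\gamma$-contraction, so $|v^h_w-v_w|\le\gamma^h\|w\|/(1-\gamma)$. Let $\pi$ be the softmax policy of $Q^h$. Differentiating in $w$ gives

$$
\nabla v^h=\mathbb E_\pi\nabla Q^h,\qquad \nabla^2v^h=\mathbb E_\pi\nabla^2Q^h+\tau^{-1}\mathrm{Cov}_\pi(\nabla Q^h).
$$

Also $\nabla Q^h=\phi+\gamma P\nabla v^{h-1}$ and $\nabla^2Q^h=\gamma P\nabla^2v^{h-1}$. By induction, $Q^h$ and $v^h$ are convex, vanish at $0$, and have gradients of norm at most $(1-\gamma)^{-1}$. Their Hessians have trace at most $\tau^{-1}(1-\gamma)^{-3}$.

The identity $\frac d{dt}\mathbb Ef(w+\sqrt t g)=\frac12\mathbb E\Delta f(w+\sqrt tg)$ then gives, at every state,

$$
\mathbb E\,v^h_{w+\sigma g}\le v^h_w+\frac{\sigma^2}{2\tau(1-\gamma)^3}. \tag{7}
$$

Integrate against $(1-\gamma)\nu$, let $h\to\infty$, and take convex combinations. These operations preserve convexity and Lipschitz bounds on functions and gradients. Since $\tau^{-1}(1-\gamma)^{-2}\le L$, the claims about $\mathcal V$ follow.

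Next, telescoping gives $\mathbb E_{p_w}[\gamma Pv_u-v_u]=-V(u)$. Hence

$$
\tau\,\mathbb E_{p_w}\log\frac{d\pi_u}{d\pi_0}=\langle u,\mu(w)\rangle-V(u).
$$

Subtract this from the same identity with $u=w$ to obtain

$$
D(u,w)=\tau(1-\gamma)\sum_{i\ge0}\gamma^i\kappa_i,\qquad \kappa_i=\mathbb E_{\pi_w}\mathrm{KL}\big(\pi_w(\cdot|s_i)\,\|\,\pi_u(\cdot|s_i)\big).
$$

Thus $D\ge0$, so $\mu(w)$ is a subgradient of the differentiable function $V$. By the chain rule and data processing, the two laws of $(s_t,a_t)$ have divergence at most $\sum_{i\le t}\kappa_i$. Joint convexity of KL gives

$$
\mathrm{KL}(p_w\|p_u)\le(1-\gamma)\sum_t\gamma^t\sum_{i\le t}\kappa_i=\frac{D(u,w)}{\tau(1-\gamma)}\le B^2D(u,w).\qquad\blacksquare
$$

### A.2 A composition lemma

Write $[F]=\sup_{T\ge1}T^{1/q-1}\mathfrak R_T(F)$. The following facts come directly from the definition.

- Every $f\in F$ satisfies $|f|\le[F]$, and $[F+G]\le[F]+[G]$.
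- The class of integrals of members of $F$ against measures of mass at most $c$ has complexity at most $c[F]$.
- Constants in $[-c,c]$ have complexity at most $c$.
- The functions $w\mapsto\langle w,\psi\rangle$ with $\|\psi\|\le1$ have complexity at most $2$, because $\mathbb E\|\sum_t\epsilon_tx_t\|^2\le4T$.

**Lemma A.1.** *If $\Gamma:\mathbb R^2\to\mathbb R$ is $K$-Lipschitz in the maximum norm, then*

$$
[\Gamma(F_1,F_2)]\le|\Gamma(0,0)|+C_qK\max([F_1],[F_2]).
$$

*Proof.* By centering and scaling, assume $\Gamma(0,0)=0$, $K=1$ and $[F_i]\le1$. Let $F$ be either class and fix $\delta>0$.

For nonempty $G\subseteq F$, let $\dim G$ be the largest depth of a tree $x$, with a real-valued tree $s$, such that every sign path admits an $f\in G$ with $\epsilon_t(f(x_t)-s_t)\ge\delta$ for all $t$. Set $\dim\emptyset=-1$. Such a tree of depth $j$ forces $j\delta\le\mathfrak R_j(F)\le j^{1-1/q}$. Hence $\dim F\le k:=\lfloor\delta^{-q}\rfloor$.

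For a point $x$, define the prediction

$$
s_G(x)=\sup\big\{s:\dim\{f\in G:f(x)\ge s\}=\dim G\big\}.
$$

The subclass with $f(x)>s_G(x)+3\delta$ has smaller dimension, by definition. So does the subclass with $f(x)<s_G(x)-3\delta$. Otherwise it and the subclass with $f(x)\ge s_G(x)-\delta$ would both have full dimension. Joining their trees at the root $x$, with threshold $s_G(x)-2\delta$, would then give a deeper tree.

Now follow a fixed $f\in F$ along $x_1,\dots,x_T$, starting from $G=F$. If $s_G(x_t)$ is within $3\delta$ of $f(x_t)$, record "advance". Otherwise record the sign of the error, pass to the corresponding subclass, and try again at $x_t$. The subclass always contains $f$, so at most $k$ signs are recorded.

The record and $x_1,\dots,x_t$ determine the final prediction at $x_t$. Each possible record therefore defines a real-valued tree, with prediction $0$ if the subclass becomes empty. After padding to exactly $k$ signs, there are at most $\binom{T+k}k2^k$ records. So $F$ has a sequential $3\delta$-cover of log-size at most

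$$
\delta^{-q}\log\big(2e(1+T\delta^q)\big).
$$

Applying $\Gamma$ to pairs of covering trees gives a cover of $\Gamma(F_1,F_2)$. Include negatives to account for the absolute value. Apply Theorem B.2 with $\alpha=T^{-1/q}$ and substitute $\delta=\alpha u$:

$$
\mathfrak R_T(\Gamma(F_1,F_2))\le C_0\sqrt T+C_0T^{1-1/q}\Big(1+\int_{1/3}^\infty u^{-q/2}\sqrt{\log(2e(1+u^q))}\,du\Big),
$$

where $C_0$ is universal. The integral is finite because $q>2$. $\blacksquare$

### A.3 Proof of Lemma 5.1

Let $F_h$ consist of the functions $w\mapsto v^h_w(s)$ on $\mathbb B$, over all admissible models and states. Put $N_h=\max_{k\le h}[F_k]$, so $N_0=0$. We show that $\sup_hN_h\le C$.

**Step 1: a crude recursion.** The functions $Q^{h+1}(s,a)$ form a class of complexity at most $2+N_h$, and $|Q^{h+1}/\tau|\le2B^2$ on $\mathbb B$. We obtain $v^{h+1}$ by scaling, exponentiating, integrating, taking a logarithm and scaling again. The scale factors are at most $B$. The exponential and logarithm are Lipschitz on the relevant ranges. Lemma A.1 gives

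$$
N_{h+1}\le C(1+N_h). \tag{8}
$$

**Step 2: the effect of one more update.** For $\theta\in[0,1]$, consider the problem with steps $0,\dots,h$ in which the features at step $h$ are multiplied by $\theta$. Let $Q^{(t)},v^{(t)}$ be its functions at step $t$. Adding time to the state gives an admissible model, so $v^{(t)}(s)\in F_{h+1-t}$. Moreover, $v^{(0)}$ equals $v^h$ when $\theta=0$ and $v^{h+1}$ when $\theta=1$.

The log-likelihood ratio of a path, relative to the reference policy, is

$$
\ell(w)=\frac1\tau\sum_{t=0}^h\big(Q^{(t)}_w(s_t,a_t)-v^{(t)}_w(s_t)\big).
$$

Let $\mathbb E_0$ denote expectation over paths generated by $\pi_0$ from $s_0=s$. Then $\mathbb E_0e^{\ell(u)}=1$ for every $u\in\mathbb R^d$.

The derivative $\partial_\theta v^{(t)}$ is the average of $\partial_\theta Q^{(t)}$ under the softmax policy. Also $\partial_\theta Q^{(t)}=\gamma P\,\partial_\theta v^{(t+1)}$ for $t<h$, and $\partial_\theta Q^{(h)}=R_w$. Therefore

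$$
v^{h+1}_w(s)-v^h_w(s)=\gamma^h\int_0^1\mathbb E_0\big[e^{\ell(w)}\langle w,\phi(s_h,a_h)\rangle\big]\,d\theta. \tag{9}
$$

**Step 3: a subexponential envelope.** For each $\theta$ and path, let $M=\sup_{w\in\mathbb B}\ell(w)$. It lies in $[0,4B^2(h+1)]$. Fix $w\in\mathbb B$ and $\sigma>0$. Convexity of $Q^{(t)}$ and inequality (7) for $v^{(t)}$ give

$$
\ell(w)\le\mathbb E_g\,\ell(w+\sigma g)+(h+1)B^5\sigma^2/2.
$$

The divergence of $N(w,\sigma^2I)$ from $N(0,\sigma^2I)$ is at most $2/\sigma^2$. The variational formula for KL thus gives

$$
\mathbb E_g\,\ell(w+\sigma g)\le2/\sigma^2+\log\mathbb E_g\,e^{\ell(\sigma g)} .
$$

The combined bound does not depend on $w$, so it bounds $M$. Exponentiate, apply $\mathbb E_0$, use $\mathbb E_0e^{\ell(\sigma g)}=1$, and optimize $\sigma$:

$$
\mathbb E_0e^M\le\exp\big(2\sqrt{B^5(h+1)}\big). \tag{10}
$$

**Step 4: a summable recursion.** As the model, $\theta$ and path vary, the functions $\ell-M$ form a class of complexity at most $C(h+1)(1+N_{h+1})$. By (8), this is at most $C(h+1)(1+N_h)$.

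Apply Lemma A.1 to the $3$-Lipschitz map $\Gamma(a,b)=\min(e^a,1)\,\mathrm{clip}_{[-2,2]}(b)$. It shows that the functions

$$
w\mapsto e^{\ell(w)-M}\langle w,\phi(s_h,a_h)\rangle
$$

also form a class of complexity at most $C(h+1)(1+N_h)$. Equation (9) integrates these functions against $\gamma^he^M\,d\mathbb P_0\,d\theta$. This measure does not depend on $w$, and (10) bounds its mass. Hence

$$
1+N_{h+1}\le(1+N_h)\Big(1+C(h+1)(1-1/B)^he^{2\sqrt{B^5(h+1)}}\Big).
$$

The infinite product converges, so $\sup_hN_h\le C$. Finally, $|v_w-v_w^h|\le2B(1-1/B)^h$ on $\mathbb B$, so

$$
\mathfrak R_T(\mathcal V)\le N_hT^{1-1/q}+2BT(1-1/B)^h .
$$

Let $h\to\infty$. $\blacksquare$

### A.4 Proof of Theorem 5.2

**The forecaster.** Put $\delta=1/(6T)$. Choose a finite $\delta$-net of $\mathbb B$ and a finite $\delta$-net of $\mathcal V$ in the supremum norm on $\mathbb B$. The latter exists by the Arzelà–Ascoli theorem.

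Apply Theorem B.1 with the loss $f(u)-f(\hat w)$ on rounded pairs $(\hat w,u)$, and let $V_t$ be the mean of the distribution played. This loss class has complexity at most $2\mathfrak R_T(\mathcal V)$. Undoing the two roundings costs at most $6\delta$ per round. Thus

$$
\mathrm{Reg}_T\le4\mathfrak R_T(\mathcal V)+1\le CT^{1-1/q}.
$$

**Removing the labels.** Define

$$
E_t=V_t(w_t)-V_t(\hat w_t)-\langle w_t-\hat w_t,y_t\rangle,\qquad \xi_t=\nabla V_t(w_t)-y_t .
$$

Since $\|\xi_t\|\le2\le L$, the point $w_t-\xi_t/L$ lies in $\mathbb B$. Comparing the minimizer $\hat w_t$ with this point and using smoothness gives $E_t\ge\|\xi_t\|^2/(2L)$. Direct expansion gives

$$
D(\hat w_t,w_t)+E_t=(V-V_t)(\hat w_t)-(V-V_t)(w_t)+\langle\hat w_t-w_t,\,y_t-\mu(w_t)\rangle .
$$

Both $w_t$ and $u_t$ have law $\Pi$ and are independent of $V_t$. Therefore

$$
\mathbb E(V-V_t)(w_t)=\mathbb E(V-V_t)(u_t). \tag{11}
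$$

This is the step that replaces the missing label by an unrelated prior draw. Summing over $t$ and applying (4) with $f=V$ yields

$$
\frac1T\sum_t\mathbb E\Big[D(\hat w_t,w_t)+\frac{\|\xi_t\|^2}{2L}\Big]\le CT^{-1/q}+\frac1T\sum_t\mathbb E\langle\hat w_t-w_t,\,y_t-\mu(w_t)\rangle. \tag{12}
$$

By (2), the last term is at most $3/\sqrt n$. For each $t$, the triples $(V_t,w_t,y_t)$ and $(V_t,w^\star,y^\star)$ have the same law. The first bound in (6) now follows from (3), and the second from Jensen's inequality.

Under strong convexity, $D(\hat w_t,w_t)\ge\alpha\|\hat w_t-w_t\|^2/2$. The inner product in (12) is then at most

$$
\tfrac12D(\hat w_t,w_t)+\|y_t-\mu(w_t)\|^2/\alpha .
$$

Rearranging gives the parameter bound. If $u_t\sim\Pi'$, the two sides of (11) differ by at most $2W_1(\Pi,\Pi')$, because $V-V_t$ is $2$-Lipschitz. $\blacksquare$

### A.5 Proofs of Theorems 5.3 and 5.4

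We first show that the added noise hides little about expected features, although its norm grows with $d$.

**Lemma A.2.** *Let $f\in\mathcal V$, $w\sim\Pi$ and $z=\nabla f(w)+\sigma g$. Let $w'$ be a conditionally independent draw from the law of $w$ given $z$. Then $\mathbb E\|\nabla f(w')-\nabla f(w)\|^2\le4L\sigma$.*

*Proof.* Let $u=w+sg'$ with an independent Gaussian $g'$. A convex function with $L$-Lipschitz gradient satisfies

$$
\|\nabla f(u)-\nabla f(w)\|^2\le2L\big(f(u)-f(w)-\langle\nabla f(w),u-w\rangle\big).
$$

By Lemma 3.1, the expectation is at most $L^2s^2$. Bound mutual information using the reference laws $N(0,s^2I)$ for $u$ and $N(\nabla f(u),\sigma^2I)$ for $z$ given $u$:

$$
I(w;z)\le I(w;u)+I(w;z\mid u)\le\frac1{2s^2}+\frac{L^2s^2}{2\sigma^2}.
$$

With $s^2=\sigma/L$, this equals $L/\sigma$. By Theorem B.3, the minimum mean-square error of $\nabla f(w)$ given $z$ is at most $2L\sigma$. The quantity in the lemma is twice that error. $\blacksquare$

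**A surrogate experiment.** Condition on the output of training. Keep $w^\star\sim\Pi$, but replace the summary by $z^\circ=\hat\mu(w^\star)+\sigma g$. In this experiment, (5) is the exact posterior. A draw $w'$ from it is therefore exchangeable with $w^\star$ and has law $\Pi$.

By convexity of KL, the divergence of the law of $(w^\star,z)$ from that of $(w^\star,z^\circ)$ is at most

$$
a:=\mathbb E\|y^\star-\hat\mu(w^\star)\|^2/(2\sigma^2).
$$

Let $b=\mathbb ED(w',w^\star)$ in the surrogate experiment. Exchangeability gives

$$
b=\tfrac12\mathbb E\langle w'-w^\star,\mu(w')-\mu(w^\star)\rangle\le\mathbb E\|\mu(w')-\mu(w^\star)\|.
$$

Apply Lemma A.2 to $f=T^{-1}\sum_tV_t$, and use that $w'$ and $w^\star$ both have law $\Pi$:

$$
b\le2\sqrt{L\sigma}+2\,\mathbb E\|\hat\mu(w^\star)-\mu(w^\star)\| .
$$

Now average over training. By (2), Jensen's inequality and (6), the last expectation averages to at most $C\sqrt r$. Since $\sigma=r^{2/5}$ and $r\le2$,

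$$
\mathbb Ea+\mathbb Eb\le C\big(r/\sigma^2+\sqrt\sigma+\sqrt r\big)\le Cr^{1/5}. \tag{13}
$$

*Proof of Theorem 5.3.* By the chain rule, the expected divergence between the two posteriors is at most $a$. With (13), this is the first claim.

In the surrogate experiment, (3) and Pinsker's inequality give $\mathbb E\|p_{w'}-p_{w^\star}\|_{L_1}\le B\sqrt{2b}$. The real and surrogate experiments differ by at most $\sqrt{a/2}$ in total variation, and the loss lies in $[0,2]$. The real expected loss is thus at most $B\sqrt{2b}+\sqrt{2a}$. Average over training and apply (13). $\blacksquare$

*Proof of Theorem 5.4.* Condition on training and synthesize $J\le m$ tasks independently. We modify the experiment twice.

First, replace each summary by its surrogate. The held-out samples are independent of the summary given the hidden reward. This changes the joint law by at most $\sqrt{Ja/2}$ in total variation.

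Second, draw the held-out samples of task $j$ from $p_{w'_j}$, where $w'_j$ is its synthetic label, instead of from $p_{w_j}$. By (3), the divergence is at most $\sum_jk_jB^2b=mB^2b$. This changes the law by at most $B\sqrt{mb/2}$.

After both modifications, the labels are independent with law $\Pi$, and each sample is drawn from the likelihood of its label. This is exactly a labelled dataset. Averaging over training and using (13), the total variation error is at most $C\sqrt{mr^{1/5}}$.

Take $q=11/5$ and $n=T$, so that $r^{1/5}\le2T^{-1/11}$. The error is at most $\varepsilon$ for $T=\lceil C_B(m/\varepsilon^2)^{11}\rceil$. The procedure uses at most $T+m$ tasks with at most $T+m$ samples each. Enlarging $C_B$ completes the proof. $\blacksquare$

### A.6 Proof of Theorem 5.5

**(a)** Draw the initial state uniformly from $\{1,\dots,d\}$ and let it remain fixed. The actions are $a=\pm1$, the reference policy is uniform, $\phi(s,a)=ae_s$ and $\tau=1$. Then

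$$
p_w(s,a)=\frac{1+a\tanh w_s}{2d},\qquad \|p_u-p_w\|_{L_1}=\frac1d\sum_s|\tanh u_s-\tanh w_s|.
$$

Let $\Pi$ be uniform on $\{\pm\delta\}^d$, with $\delta=d^{-1/2}$ and $d=\lceil2\sqrt n\rceil$. If two rewards differ in one sign, the laws of their $n$ test samples have divergence

$$
2n\delta\tanh(\delta)/d\le2n/d^2\le1/2 .
$$

Their total variation distance is therefore at most $1/2$. Conditional on all other signs, any estimate of $\tanh w^\star_s$ has expected absolute error at least $\tanh(\delta)/2$. Training data are independent of $w^\star$ and do not affect this bound. Averaging over $s$ proves (a).

**(b)** Use the same model with $d=\lceil8\log(2T)\rceil$. By Hoeffding's inequality, each prior draw differs from $w^\star$ in fewer than $d/4$ coordinates with probability at most $e^{-d/8}$. With probability at least $1/2$, none of the $T$ draws is that close. On this event, each has $L_1$ error at least $\tanh(d^{-1/2})/2$.

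**(c)** Put $M=100N^2$. There is one state, with actions $(i,j)\in\{1,\dots,M\}\times\{0,1,2,3\}$ and features

$$
\phi(i,j)=(4e_i+je_0)/5 .
$$

Draw independent uniform $b_i\in\{0,1,2\}$, and let $\pi_0$ be uniform on the $2M$ actions $(i,b_i)$ and $(i,b_i+1)$. The prior is uniform on the vectors $w_{i,\pm}=(e_i\pm e_0)/\sqrt2$.

The best available action is $(i,b_i+1)$ for $w_{i,+}$ and $(i,b_i)$ for $w_{i,-}$. Its reward exceeds that of every other available action by at least $1/(5\sqrt2)>1/8$. Each sample is therefore the best action except with probability $2Me^{-1/(8\tau)}\le1/(200N)$. Two tasks share an index $i$ with probability at most $1/200$.

Up to total variation $1/100$, we may thus work in an ideal experiment where all tasks have distinct indices and all samples are best actions.

*Inference.* With probability $2/3$, the test action $(i,j)$ has $j\in\{1,2\}$. Given the data, the other available action with index $i$ is then equally likely to be $j-1$ or $j+1$. For $p_{\hat w}(i,j)$ to exceed $1/2$, we need $\hat w_0>0$ in the first case and $\hat w_0<0$ in the second.

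In the real experiment, $p_{\hat w}$ therefore gives the best action mass at most $1/2$ with probability at least $1/3-1/100$. On that event the $L_1$ error is at least $0.99$. Averaged over $b$, the expected error exceeds $1/4$.

*Simulation.* Call a labelled sample *correct* if its reward is an atom of $\Pi$ and its action is best for that reward. Call it *central* if it is $(w_{i,+},(i,2))$ or $(w_{i,-},(i,1))$ for some $i$. A central sample is correct exactly when $b_i=1$. Define

$$
Z=\mathbf 1\{\text{central and correct}\}-\mathbf 1\{\text{incorrect}\}.
$$

In the ideal experiment, $\mathbb P(b_i=1\mid\text{data})\le1/2$ for every $i$. Every simulator therefore has $\mathbb EZ\le0$ there, and $\mathbb EZ\le0.02$ in the real experiment. A true labelled sample has

$$
\mathbb EZ\ge\tfrac13\cdot\tfrac{199}{200}-\tfrac1{200}>0.32 .
$$

Since $Z\in[-1,1]$, the total variation error averaged over $b$ is at least $0.15$. $\blacksquare$

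## B Quoted results

**Theorem B.1 (Rakhlin et al., 2015).** *Let $F$ be a finite class of real-valued losses on a finite set, and define $\mathfrak R_T(F)$ using trees in that set. There is a strategy choosing a distribution $q_t$ on $F$ from $z_1,\dots,z_{t-1}$ such that, for every sequence,*

$$
\sum_{t=1}^T\mathbb E_{f\sim q_t}f(z_t)-\min_{f\in F}\sum_{t=1}^Tf(z_t)\le2\mathfrak R_T(F).
$$

A set of real-valued trees is a *sequential $\delta$-cover* of $F$ on a tree $x$ if, for every $f\in F$ and every sign path, some member $v$ has $|v_t-f(x_t)|\le\delta$ for all $t$. Let $\mathcal N(\delta)$ be the smallest size of such a cover, maximized over trees of depth $T$.

**Theorem B.2 (Rakhlin et al., 2015).** *If $F=-F$ takes values in $[-1,1]$, then for every $\alpha\in(0,1]$,*

$$
\mathfrak R_T(F)\le4\alpha T+12\sqrt T\int_\alpha^1\sqrt{\log\mathcal N(\delta)}\,d\delta .
$$

**Theorem B.3 (Guo et al., 2005).** *Let $X$ be a random vector with finite second moment, and put $\mathrm{mmse}(t)=\mathbb E\|X-\mathbb E[X\mid\sqrt tX+g]\|^2$. This function is nonincreasing, and*

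$$
I(X;X+\sigma g)=\frac12\int_0^{\sigma^{-2}}\mathrm{mmse}(t)\,dt .
$$

*In particular, $\mathrm{mmse}(\sigma^{-2})\le2\sigma^2I(X;X+\sigma g)$.*
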